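# A Short Proof that the Bellman Error is Ill-Conditioned

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the Mean Squared Bellman Error (MSBE) is stable but slow. Sharifnassab and Sutton (2023) explained this slowness through two lower bounds on the condition-number of tabular MSBE, one for every Markov chain and one for the worst case. We give a simpler proof of both bounds, with the same constants. The first follows from a triangle inequality and a geometric sum, and the second is read off a triangular $2\times2$ matrix. The proof also covers chains that do not terminate. We point out that the second bound, originally stated for any number of states, can fail when there is only one.

## 1 Introduction

Many reinforcement learning algorithms rely on estimating the value function of a policy (Sutton & Barto, 2018). A natural way to do so is gradient descent on MSBE, known as the residual gradient algorithm (Baird, 1995). This algorithm can be very slow even in tabular problems. Wang and Ueda (2021) traced the slowness to poor conditioning in two example chains. Sharifnassab and Sutton (2023) then proved a general theorem: unless self-loops dominate, the condition-number is at least quadratic in the effective horizon, and in the worst case it is also quadratic in the number of states.

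In this paper, we give a simpler proof of that theorem. The original proof, which is the only one we know of, expands the trace of the Hessian and its Rayleigh quotients at three specially constructed vectors. We replace these calculations with two reductions. The universal bound reduces to the undiscounted case, and the worst-case bound reduces to two dimensions. We use no result from the original paper.

## 2 Background

We consider a Markov Decision Process (MDP) with $n$ non-terminal states, a fixed policy, and a discount factor $\gamma\in[0,1]$. Let $P$ be the resulting $n\times n$ transition matrix. Its entries are non-negative and its row sums are at most one, the deficit being the probability of termination. Let
$$B = I-\gamma P .$$
For a table $\mathbf w\in\mathbb R^n$ of value estimates, MSBE under the uniform state distribution is $\|\mathbf r-B\mathbf w\|^2/n$, where $\mathbf r$ is the vector of expected rewards and $\|\cdot\|$ is the Euclidean norm.

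For a square matrix $M$, the extreme singular values $\sigma_{\max}(M)$ and $\sigma_{\min}(M)$ are the maximum and minimum of $\|M\mathbf x\|$ over unit vectors $\mathbf x$. We use three textbook facts about them (Horn & Johnson, 2013):

- **(F1)** $\sigma_{\max}(M)\ge \mathbf x^TM\mathbf y$ whenever $\|\mathbf x\|,\|\mathbf y\|\le1$. In particular, $\sigma_{\max}(M)$ is at least any entry of $M$, and at least the length of any row.
- **(F2)** If $\sigma_{\min}(M)>0$, then $M$ is invertible and $\sigma_{\max}(M^{-1})=1/\sigma_{\min}(M)$.
- **(F3)** If $M$ is $2\times2$, then $\sigma_{\max}(M)\,\sigma_{\min}(M)=|\det M|$.

## 3 MSBE has a large condition-number

The condition-number $\mathcal C$ of MSBE is the ratio of the extreme eigenvalues of its Hessian, $2B^TB/n$. Equivalently,
$$\sqrt{\mathcal C}=\frac{\sigma_{\max}(B)}{\sigma_{\min}(B)}. \tag{1}$$
If $B$ is singular, we set $\mathcal C=\infty$, and every lower bound holds trivially. We also read $1/0$ as $\infty$ and $1/\infty$ as $0$.

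Let $h=\frac1n\sum_iP_{ii}$ be the average self-loop probability. Let $l\in[1,\infty]$ be the expected length of an episode that starts from a uniformly random state. Such an episode lasts more than $t$ steps with probability $\mathbf u^TP^t\mathbf u$, where $\mathbf u=[1,\ldots,1]^T/\sqrt n$. Therefore,
$$l=\sum_{t=0}^\infty \mathbf u^TP^t\mathbf u. \tag{2}$$

**Theorem 3.1** (Sharifnassab & Sutton, 2023). *Consider tabular MSBE with any $\gamma\in[0,1]$.*

*a) Every MDP and policy satisfy*
$$\mathcal C\ \ge\ \frac{(1-\gamma h)^2}{4}\,\min\left(\frac1{(1-\gamma)^2},\ l^2\right). \tag{3}$$

*b) For every $n\ge2$, some $n$-state MDP and policy satisfy $\mathcal C\ge\gamma^4n^2/(1-\gamma)^2$.*

Appendix A.1 contains the complete proof, and Appendix A.2 deduces the version for action-values.

Part (b) was originally stated for $n\ge1$, although its proof divides by $n-1$. The restriction to $n\ge2$ is necessary. If $n=1$ and $\gamma<1$, the Hessian is a positive scalar and $\mathcal C=1$, so the bound is false for $(\sqrt5-1)/2<\gamma<1$. The other one-state cases are trivial: for $\gamma\le(\sqrt5-1)/2$ the bound is at most $1$, and for $\gamma=1$ the choice $P=1$ makes $B$ singular. We thus cover every case in which the original statement is true.

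The constant $1/4$ in (3) cannot be increased. For $P=\gamma I$ with $\gamma<1$, we have $\mathcal C=1$, $h=\gamma$, and $l=1/(1-\gamma)$. The right-hand side of (3) is then $(1+\gamma)^2/4$, which tends to $1$ as $\gamma\to1$.

## 4 Our approach: two reductions

The first reduction separates discounting from termination. Since
$$B=(1-\gamma)I+\gamma(I-P),$$
discounting adds at most $1-\gamma$ to the smallest singular value of $I-P$. That singular value is at most $1/l$, because summing the series in (2) exhibits $l$ as a lower bound on the norm of $(I-P)^{-1}$. This accounts for the two terms of the minimum in (3). The factor $1-\gamma h$ comes from a single diagonal entry of $B$.

The second reduction concerns the chain in which all states jump to one state. The other $n-1$ states are interchangeable, so we merge them into one coordinate and obtain a $2\times2$ matrix. In two dimensions, the determinant fixes the product of the singular values. A lower bound on the larger one is then also an upper bound on the smaller one, and one estimate does the work of two.

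## 5 Related works

The closest work is Sharifnassab and Sutton (2023). The theorem, the chain used for Part (b), and the intermediate estimates $\sigma_{\max}(B)\ge1-\gamma h$ and $\sigma_{\min}(B)\le1-\gamma+\gamma/l$ are all theirs. For Part (a), they expand the trace of $B^TB$ entry by entry, and expand its Rayleigh quotient at the vector of expected episode lengths, which is tacitly assumed to be finite. For Part (b), they estimate the two extreme eigenvalues separately, using two further vectors tuned to $\gamma$ and $n$. In comparison, our proof never expands $B^TB$, tunes no vector, and needs no finiteness assumption. It rests on the same phenomenon as theirs, since their vector of episode lengths is $\sqrt n\,(I-P)^{-1}\mathbf u$.

Wang and Ueda (2021) computed the Hessian spectrum for a path with a modified boundary term and for a cycle. They obtained condition-numbers of order $n^2$ and $1/(1-\gamma)^2$, respectively. In the other direction, the quadratic bounds of Lee and Yang (2026), specialized to one action and $\gamma<1$, give $\mathcal C\le(1+\gamma)^2n^2/(1-\gamma)^2$. The order of growth in Part (b) is therefore optimal.

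Our tools are classical. The relation between absorption times and the fundamental matrix $(I-P)^{-1}$ can be found in Kemeny and Snell (1960). Van Belle and Klimovsky (2024) combine this relation with singular values to study meeting times. Our triangle inequality is a special case of Weyl's inequality for singular values. Expressing the condition-number of a $2\times2$ matrix through its determinant is also standard; see, e.g., Fassbender et al. (2020, Lemma 2.2).

## 6 Future works and discussion

We showed that both lower bounds on the condition-number of MSBE follow, with almost no computation, from the matrix $I-\gamma P$ itself. Like the theorem, our proof is tabular. It would be interesting to know for which feature representations the reduction to the undiscounted case still gives a useful bound. Another question is whether the chain in Part (b) exactly maximizes $\mathcal C$ when $n$ is large.

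# Appendices

## A Proof of the lower bounds

### A.1 Proof of Theorem 3.1

In both parts we may assume that $B$ is invertible, since otherwise $\mathcal C=\infty$.

**Proof of Part (a).** Let $s=\sigma_{\min}(I-P)$. We first show that $s\le1/l$. This is clear if $s=0$. Otherwise, for every $k\ge1$,
$$\sum_{t=0}^{k-1}\mathbf u^TP^t\mathbf u\;=\;\mathbf u^T(I-P)^{-1}(\mathbf u-P^k\mathbf u)\;\le\;\frac1s,$$
where the equality is the geometric sum. The inequality follows from (F1) and (F2), because $\mathbf 0\le P^k\mathbf u\le\mathbf u$ entrywise and hence $\|\mathbf u-P^k\mathbf u\|\le1$. By (2), $l\le1/s$.

Now take a unit vector $\mathbf x$ with $\|(I-P)\mathbf x\|=s$. The triangle inequality gives
$$\sigma_{\min}(B)\;\le\;\|(1-\gamma)\mathbf x+\gamma(I-P)\mathbf x\|\;\le\;1-\gamma+\frac\gamma l\;\le\;2\max\Big(1-\gamma,\ \frac1l\Big).$$
The diagonal entries of $B$ have average $1-\gamma h$, so $\sigma_{\max}(B)\ge1-\gamma h$ by (F1). Substituting these two bounds into (1) and squaring gives (3). $\square$

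**Proof of Part (b).** Let there be one action, and let every state move to state $n$. The vectors $\mathbf f=[1,\ldots,1,0]^T/\sqrt{n-1}$ and $\mathbf e=[0,\ldots,0,1]^T$ are orthonormal, with $P\mathbf f=\mathbf 0$ and $P\mathbf e=\sqrt{n-1}\,\mathbf f+\mathbf e$. Hence $B$ acts on their span by the matrix
$$M=\begin{bmatrix}1&-\gamma\sqrt{n-1}\\0&1-\gamma\end{bmatrix}.$$
It follows that
$$\sqrt{\mathcal C}\;\ge\;\frac{\sigma_{\max}(M)}{\sigma_{\min}(M)}\;=\;\frac{\sigma_{\max}(M)^2}{1-\gamma}\;\ge\;\frac{1+\gamma^2(n-1)}{1-\gamma}\;\ge\;\frac{\gamma^2n}{1-\gamma},$$
where the first inequality restricts the maximum and minimum in (1) to this plane, the equality is (F3), the second inequality is (F1) for the first row of $M$, and the last uses $\gamma\le1$. Squaring completes the proof. $\square$

### A.2 The bounds for action-values

Suppose that there are $m$ actions. Tabular MSBE for action-values, under the uniform distribution, has the form given in Section 2, with $P$ replaced by the transition matrix of the $nm$ state-action pairs. Let $\mathcal C'$, $h'$, and $l'$ be the corresponding quantities.

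**Proposition A.1** (Sharifnassab & Sutton, 2023). *Inequality (3) holds with $\mathcal C',h',l'$ in place of $\mathcal C,h,l$. If $nm\ge2$, some MDP with $n$ states and $m$ actions, and some policy, satisfy $\mathcal C'\ge\gamma^4(nm)^2/(1-\gamma)^2$.*

*Proof.* The first claim is Part (a) for the chain of state-action pairs. For the second, let every action lead to state $n$, and let the policy always choose action $m$. Every pair then moves to the pair $(n,m)$, which is the chain of Part (b) on $nm$ states. $\square$
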